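\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\bi}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\as}{\overset{a.s.}{\longrightarrow}}

\begin{document}

\begin{center}
{\bf\large An Elementary Proof of the Shrinkage Limits for the\\ Global Minimum Variance Portfolio in High Dimensions}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the theorems of Bodnar, Parolya and Schmid on optimal shrinkage of the global minimum variance (GMV) portfolio. It yields almost sure convergence under $4+\varepsilon$ moments and treats $p/n\to c<1$ and $p/n\to c>1$ together. No theorem of random matrix theory is quoted. One rank-one identity is applied twice, first to identify the limits and then to keep the nonzero sample eigenvalues away from zero. Burkholder's inequality is the deepest tool used. The original bounds on the variances of the GMV and target portfolios turn out to be unnecessary, and so does the assumption of identical distribution.
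\end{abstract}

\section{Introduction}

In the framework of Markowitz (1952), an investor who cares only about risk minimizes $w'\Sigma_nw$ subject to $w'\bi=1$, where $\Sigma_n$ is the covariance matrix of $p$ asset returns. The minimizer is the GMV portfolio, whose weights and variance are
\begin{equation}
w_{GMV}=\frac{\Sigma_n^{-1}\bi}{\bi'\Sigma_n^{-1}\bi},\qquad \sigma^2_{GMV}=\frac1{\bi'\Sigma_n^{-1}\bi}.
\end{equation}
The traditional estimator inserts the sample covariance matrix of $n$ observations. For normal returns its distribution was found by Okhrin and Schmid (2006), and Frahm and Memmel (2010) improved on it by shrinking towards a target portfolio. Bodnar, Parolya and Schmid (2014), henceforth BPS, dropped normality. Their main result, Theorem 2.1 for $c<1$ and Theorem 2.2 for $c>1$, gives the almost sure limits of the optimal shrinkage intensity and of the out-of-sample variance as $p/n\to c$.

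The proof in BPS rests on the resolvent theorem of Rubio and Mestre (2011). That theorem assumes more than eight moments, and the reduction to $4+\varepsilon$ is only sketched. Stark and D\"ornemann (2026) recently gave a counterexample to an averaging lemma behind it and reproved the almost sure statement under eight moments. Two further steps need an argument. Moving the spectral parameter to zero requires control of the smallest nonzero eigenvalue. Subtracting the sample mean is a perturbation of rank one, which by itself does not make it negligible in a quadratic form.

The shortest complete route that we know in the literature combines the eigenvector theorem of Bai, Miao and Pan (2007), its centered version by Pan (2014), and the smallest eigenvalue theorem of Bai and Yin (1993). These results concern a single infinite i.i.d.\ array. They say much more than is needed here, and their proofs involve truncation, Stieltjes transforms and, for the last one, graph counting. Limits for all powers of the Moore--Penrose inverse were obtained by Bodnar and Parolya (2024).

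Our aim is to replace all of this by one operation: \emph{add an observation and remove a small multiple of the identity}. If the multiple is chosen correctly, the inverse matrix is almost a martingale, which identifies the limit (Lemma \ref{ridge}). If the multiple is removed only when this lowers the trace of the inverse, we obtain a bound on the smallest eigenvalue (Lemma \ref{gap}).

Both uses have precedents. Adding one rank-one term at a time goes back to Mar\v{c}enko and Pastur (1967). The martingale interpolation is taken from Cheng and Montanari (2022), who use data-dependent shifts under sub-Gaussian type assumptions. Here a constant shift suffices, and a supremum over directions closes the estimate in one step. The second use is the barrier method of Batson, Spielman and Srivastava (2012), brought to random matrices by Srivastava and Vershynin (2013). In its simple form it needs a small ratio $p/n$ (see Yaskov (2014)), while Chafa\"{\i} and Tikhomirov (2018) reach the exact edge by a finer analysis. We start the barrier at a point supplied by Lemma \ref{ridge}, so that crude constants work for every ratio below one. Our contribution consists of these two shortcuts and the resulting self-contained proof.

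Section 2 states the results and Section 3 summarizes them. The complete proofs are in the appendix (Section 4).

\section{Optimal shrinkage of the GMV portfolio}

The $p\times n$ matrix of returns is $Y_n=\mu_n\bi'+\Sigma_n^{1/2}X_n$, where $p/n\to c\in(0,\infty)$ and $c\ne1$. We assume the following.
\begin{enumerate}
\item[(A1)] $\Sigma_n$ is nonrandom and positive definite.
\item[(A2)] The entries of $X_n$ are independent and real, with mean zero and variance one. For some $\varepsilon>0$, their absolute moments of order $4+\varepsilon$ are bounded by a constant not depending on $n$.
\end{enumerate}
Nothing is assumed about the dependence between the matrices $X_n$ for different $n$. The sample covariance matrix is $S_n=\frac1nY_n(I-\frac1n\bi\bi')Y_n'$. The target $b_n$ satisfies $b_n'\bi=1$ and is nonrandom or independent of $X_n$. Its variance and relative loss are
\[
\sigma^2_{b_n}=b_n'\Sigma_nb_n,\qquad R_{b_n}=\sigma^2_{b_n}/\sigma^2_{GMV}-1 .
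\]
For an estimated portfolio $\hat w\neq b_n$, the out-of-sample variance of $\alpha\hat w+(1-\alpha)b_n$ is quadratic in $\alpha$. It is smallest at
\begin{equation}\label{alpha}
\alpha(\hat w)=\frac{(b_n-\hat w)'\Sigma_nb_n}{(b_n-\hat w)'\Sigma_n(b_n-\hat w)} .
\end{equation}

\subsection{The oracle estimator for $c<1$}

Put $\hat w=S_n^{-1}\bi/(\bi'S_n^{-1}\bi)$, $\sigma_S^2=\hat w'\Sigma_n\hat w$ and $\alpha_n^*=\alpha(\hat w)$.

\begin{theorem}\label{th1}
Let (A1) and (A2) hold and let $c\in(0,1)$. Almost surely these quantities are defined for all large $n$, and
\[
\alpha_n^*-\frac{(1-c)R_{b_n}}{c+(1-c)R_{b_n}}\as0,\qquad
\frac{\sigma_S^2}{\sigma^2_{GMV}}\as\frac1{1-c}.
\]
\end{theorem}

BPS assume in addition that $0<M_l\le\sigma^2_{GMV}\le\sigma^2_{b_n}\le M_u<\infty$, and they state the result in terms of $R_b=\lim R_{b_n}$. In that setting Theorem \ref{th1} gives exactly their conclusions: $\alpha_n^*\to(1-c)R_b/(c+(1-c)R_b)$ and $\sigma_S^2-\sigma^2_{GMV}/(1-c)\to0$ almost surely. The same remark applies to the next theorem.

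\subsection{The oracle estimator for $c>1$}

Let $P$ be either $I$ or $I-\frac1n\bi\bi'$, and define
\begin{equation}\label{V}
V=\frac1nX_nPX_n',\qquad S_n^*=\Sigma_n^{-1/2}V^+\Sigma_n^{-1/2},
\end{equation}
where $V^+$ is the Moore--Penrose inverse. The choice $P=I$ gives the matrix of BPS, up to a factor $n$ that cancels in the weights. The other choice gives $S_n=\Sigma_n^{1/2}V\Sigma_n^{1/2}$, so that $S_n^*$ is a generalized inverse of $S_n$ and equals $S_n^{-1}$ when the latter exists. Put $\hat w=S_n^*\bi/(\bi'S_n^*\bi)$, $\sigma^2_{S^*}=\hat w'\Sigma_n\hat w$ and $\alpha_n^+=\alpha(\hat w)$.

\begin{theorem}\label{th2}
Let (A1) and (A2) hold and let $c\in(1,\infty)$. For either choice of $P$, almost surely these quantities are defined for all large $n$, and
\[
\alpha_n^+-\frac{(c-1)R_{b_n}}{(c-1)^2+c+(c-1)R_{b_n}}\as0,\qquad
\frac{\sigma_{S^*}^2}{\sigma^2_{GMV}}\as\frac{c^2}{c-1}.
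\]
\end{theorem}

In both theorems the relative loss of $\hat w$ tends to $\rho$ and the intensity is $R_{b_n}/(R_{b_n}+\rho)+o(1)$, where
\begin{equation}\label{rho}
\rho=\frac c{1-c}\quad(c<1),\qquad \rho=\frac{c^2-c+1}{c-1}\quad(c>1).
\end{equation}

\begin{corollary}\label{cor}
In either theorem, suppose that $R_{b_n}\to R_b<\infty$ and put $\alpha=R_b/(R_b+\rho)$. Then the relative loss of the optimally shrunk portfolio tends almost surely to $\alpha^2\rho+(1-\alpha)^2R_b$.
\end{corollary}

\subsection{Estimating the loss of the target}

The limits involve only one unknown, $R_{b_n}$. The estimator of BPS is
\[
\hat R_{b_n}=\begin{cases}(1-\frac pn)\,b_n'S_nb_n\cdot\bi'S_n^{-1}\bi-1,&c<1,\\[1mm]
\frac pn(\frac pn-1)\,b_n'S_nb_n\cdot\bi'S_n^*\bi-1,&c>1.\end{cases}
\]
For $c>1$ it is an oracle quantity, since $S_n^*$ involves $\Sigma_n$. Their consistency theorem also follows from our argument.

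\begin{theorem}\label{th3}
Under (A1) and (A2), $(1+\hat R_{b_n})/(1+R_{b_n})\as1$. In particular, $\hat R_{b_n}-R_{b_n}\as0$ if $R_{b_n}$ is bounded.
\end{theorem}

\subsection{Random targets}

We allow any target that is independent of the sample, as in Section 2.4 of BPS. A parenthesis in their Section 2.1 asks only for independence of the last observation. Under that reading the limit is false, as the remark at the end of the appendix shows.

\section{Summary}

The limits of BPS depend on only two quantities, $u'V^+v$ and $u'(V^+)^2u$. Both can be read off from the ridge inverse $(V+tI)^{-1}$ at small real $t>0$, once the nonzero eigenvalues of $V$ are known to stay away from zero. The ridge limit and the eigenvalue bound come from the same rank-one identity. The argument needs no truncation, complex analysis or limiting spectral distribution, and no bound on the largest population or sample eigenvalue.

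\section{Appendix}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\xi\|_r=(E|\xi|^r)^{1/r}$ with $r=2+\varepsilon/2$. For martingale differences $\xi_k$, Burkholder's inequality (Hall and Heyde (1980), Theorem 2.10) followed by Minkowski's inequality gives
\begin{equation}\label{burk}
\Big\|\sum_k\xi_k\Big\|_r^2\le C_r\sum_k\|\xi_k\|_r^2 .
\end{equation}
Since $r>2$, a bound $\|\eta_n\|_r=O(n^{-1/2})$ implies $\eta_n\as0$, by Markov's inequality and the Borel--Cantelli lemma.

The identity behind the proof is the Sherman--Morrison formula in the following form. If $s\ge0$, $A\succ sI$ and $B=(A-sI)^{-1}$, then
\begin{equation}\label{step}
(A-sI+vv')^{-1}-A^{-1}=sA^{-1}B-\frac{Bvv'B}{1+v'Bv}.
\end{equation}

In Lemmas \ref{quad}--\ref{gap}, $Z=(z_1,\dots,z_n)$ is any $d\times n$ matrix with entries as in (A2), except that \emph{its first row may consist of ones}. Like the intercept in a regression, this row will account for the sample mean. We write $E_k$ for expectation given $z_1,\dots,z_k$. Constants $C$ may depend on $\varepsilon$, the moment bound and the fixed parameters of a lemma, but not on $d$ or $n$.

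The first lemma is classical (Whittle (1960); Bai and Silverstein (2010), Lemma B.26). We prove it so as to cover the constant coordinate.

\begin{lemma}\label{quad}
There is a constant $L$ such that, for every column $z$ of $Z$ and every nonrandom symmetric matrix $A$, we have $Ez'Az=\tr A$ and $\|z'Az-\tr A\|_r\le L\|A\|_F$.
\end{lemma}

\begin{proof}
With $z=(x_1,\dots,x_d)'$,
\[
z'Az-\tr A=\sum_i\Big(a_{ii}(x_i^2-1)+2x_i\sum_{j<i}a_{ij}x_j\Big).
\]
The summands are martingale differences, and the first one vanishes if $x_1=1$. Apply \eqref{burk} to the inner sum, after splitting off the term $j=1$. By independence, the $i$th summand then has squared $L^r$ norm at most $C\sum_ja_{ij}^2$. Now apply \eqref{burk} to the outer sum.
\end{proof}

For $t,y>0$ let $m=m(t,y)$ be the unique positive solution of
\begin{equation}\label{m}
\frac1m=t+\frac1{1+ym},\qquad\text{equivalently}\qquad ytm^2+(1-y+t)m=1 .
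\end{equation}
It is continuous in $y$. The two forms show that $tm<1$ and $(1-y)m<1$.

\begin{lemma}\label{ridge}
Fix $t,y_0>0$. If $y=d/n\le y_0$, then for every nonrandom unit vector $u$,
\[
\Big\|u'\big(\tfrac1nZZ'+tI\big)^{-1}u-m(t,y)\Big\|_r\le Cn^{-1/2}.
\]
\end{lemma}

\begin{proof}
Put $\kappa=1/(1+ym)$ and, for $0\le k\le n$,
\[
G_k=\Big(tI+\frac{n-k}n\,\kappa I+\frac1n\sum_{j\le k}z_jz_j'\Big)^{-1},\qquad
D_k=\sup_{|u|=1}\|u'G_ku-m\|_r .
\]
By \eqref{m}, $G_0=mI$ and so $D_0=0$. We have to bound $D_n$.

The matrix $B=(G_{k-1}^{-1}-\frac\kappa nI)^{-1}$ is independent of $z_k$. Both $B$ and $G_{k-1}$ have norm at most $1/t$, so $B-G_{k-1}=\frac\kappa nG_{k-1}B$ has norm at most $C/n$. By \eqref{step} with $s=\kappa/n$ and $v=z_k/\sqrt n$,
\[
\Delta_k:=n\,u'(G_k-G_{k-1})u=\kappa\,u'G_{k-1}Bu-\beta\,(z_k'Bu)^2,\qquad \beta=\frac1{1+z_k'Bz_k/n}.
\]
By Lemma \ref{quad}, $(z_k'Bu)^2$ has conditional mean $u'B^2u$ and conditional $L^r$ norm at most $C$. Hence $\|\Delta_k\|_r\le C$ and
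\[
E_{k-1}\Delta_k=E_{k-1}\big[(\kappa-\beta)(z_k'Bu)^2\big]+\kappa\,u'(G_{k-1}-B)Bu .
\]
Since $x\mapsto1/(1+x)$ is $1$-Lipschitz on $[0,\infty)$,
\[
|\kappa-\beta|\le\tfrac1n|z_k'Bz_k-\tr B|+\tfrac Cn+\big|\tfrac1n\tr G_{k-1}-ym\big| .
\]
The Cauchy--Schwarz inequality and Lemma \ref{quad}, with $\|B\|_F\le\sqrt d/t$, now give
\[
|E_{k-1}\Delta_k|\le Cn^{-1/2}+C\big|\tfrac1n\tr G_{k-1}-ym\big| .
\]
Here $\frac1n\tr G_{k-1}-ym=\frac1n\sum_{i\le d}((G_{k-1})_{ii}-m)$ has $L^r$ norm at most $yD_{k-1}$. Write
\[
u'G_ku-m=\frac1n\sum_{j\le k}(\Delta_j-E_{j-1}\Delta_j)+\frac1n\sum_{j\le k}E_{j-1}\Delta_j
\]
and apply \eqref{burk} to the first sum. This yields $D_k\le Cn^{-1/2}+\frac Cn\sum_{j<k}D_j$. By induction, $D_k\le Cn^{-1/2}(1+C/n)^k\le Ce^Cn^{-1/2}$.
\end{proof}

\begin{lemma}\label{gap}
Fix $\theta\in(0,1)$. There is $\delta>0$ such that $\Pr(\lambda_{\min}(ZZ')<\delta n)\le Cn^{-r/2}$ whenever $d\le\theta^2n$.
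\end{lemma}

\begin{proof}
Put
\[
K=\frac1{1-\theta},\qquad s=\frac1{2+4K},\qquad\gamma=\frac1{8+32L^2},\qquad\delta=\frac{s\gamma(1-\theta)}4 .
\]
Call a matrix $A$ \emph{good} if $A\succ0$ and $\tr A^{-1}\le K$. Let $A$ be good and nonrandom, and let $z$ be a column of $Z$. Then $A+zz'$ is always good. We claim that $A-sI+zz'$ is good with probability at least $2\gamma$.

Indeed, $A\succeq I/K\succeq2sI$, so $B=(A-sI)^{-1}$ satisfies $A^{-1}\preceq B\preceq2A^{-1}$. Take traces in \eqref{step} and use $\tr A^{-1}B\le\tr B^2$. It follows that $A-sI+zz'$ is good whenever
\[
\zeta:=\frac{z'B^2z}{\tr B^2}-s(1+z'Bz)>0 .
\]
Since $\tr B\le2K$, we have $E\zeta=1-s(1+\tr B)\in[\frac12,1]$ and $\|B^2/\tr B^2-sB\|_F\le2$. Thus $E\zeta^2\le1+4L^2$ by Lemma \ref{quad}. By Cauchy--Schwarz, $\Pr(\zeta>0)\ge(E\zeta)^2/E\zeta^2\ge2\gamma$, as claimed.

Let $N=\lceil\theta n\rceil$. After enlarging $C$ we may assume that $n-N\ge(1-\theta)n/2$. Start from $A_N=\delta NI+\sum_{k\le N}z_kz_k'$. Apply Lemma \ref{ridge} to the first $N$ columns, with $t=\delta$ and $y=d/N\le\theta$, and sum over the coordinate vectors. This gives
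\[
\|\tr A_N^{-1}-ym\|_r\le Cn^{-1/2},\qquad\text{where}\quad ym<\frac y{1-y}\le K-1 .
\]
So $A_N$ is good outside an event of probability at most $Cn^{-r/2}$.

Condition on the first $N$ columns and suppose that $A_N$ is good. Add the remaining terms $z_kz_k'$ one at a time, and each time subtract $sI$ if the result is still good. Every step has a subtraction with conditional probability at least $2\gamma$. By \eqref{burk} for the conditionally centered indicators and by Markov's inequality, the number $J$ of subtractions is at least $\gamma(n-N)$ outside an event of probability at most $Cn^{-r/2}$. The final matrix $ZZ'+(\delta N-sJ)I$ is good, hence positive definite. Therefore $\lambda_{\min}(ZZ')>sJ-\delta N\ge2\delta n-\delta n$.
\end{proof}

We now return to the matrix $V$ of \eqref{V}, with either choice of $P$. Put
\begin{equation}\label{a}
(a_1,a_2)=\Big(\frac1{1-c},\frac1{(1-c)^3}\Big)\quad(c<1),\qquad
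(a_1,a_2)=\Big(\frac1{c(c-1)},\frac1{(c-1)^3}\Big)\quad(c>1).
\end{equation}

\begin{lemma}\label{inv}
For each $n$ let $(u,v)$ be a pair of unit vectors in $\mathbb R^p$ that is independent of $X_n$. Then
\[
u'V^+v-a_1u'v\as0,\qquad u'(V^+)^2v-a_2u'v\as0 .
\]
If $c<1$, then almost surely $V$ is invertible for all large $n$.
\end{lemma}

\begin{proof}
Let $\tilde X$ be $X_n$ with a row of ones placed on top.

\emph{The ridge limit.} We first show that, for each $t>0$ and $m=m(t,c)$,
\begin{equation}\label{lim}
u'(V+tI)^{-1}v-m\,u'v\as0 .
\end{equation}
For $P=I$ this follows from Lemma \ref{ridge}, applied conditionally on $(u,v)$, and polarization. For the centered matrix let $G=(\frac1n\tilde X\tilde X'+tI)^{-1}$, let $e$ be the first coordinate vector, and give $u$ and $v$ a leading zero. The upper left entry of $G^{-1}-tee'$ is $1$, and its Schur complement is $V+tI$. Hence $u'(V+tI)^{-1}v$ equals
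\[
u'(G^{-1}-tee')^{-1}v=u'Gv+\frac{t\,(u'Ge)(e'Gv)}{1-t\,e'Ge}.
\]
By Lemma \ref{ridge} for $\tilde X$ and polarization, $u'Gv-m\,u'v$, $u'Ge$ and $e'Gv$ tend to zero almost surely, and the denominator tends to $1-tm>0$. This proves \eqref{lim}.

\emph{The gap.} There is $\delta>0$ such that, almost surely for all large $n$, every nonzero eigenvalue of $V$ is at least $\delta$. For $c<1$, Lemma \ref{gap} with $Z=\tilde X$ and the Borel--Cantelli lemma give
\[
w'Vw\ge\tfrac1n\min_{a\in\mathbb R}|a\bi+X_n'w|^2\ge\delta|w|^2\quad\text{for all }w,
\]
so $V$ is also invertible. For $c>1$, the same lemma with $Z=X_n'$ gives $\frac1nPX_n'X_nP\succeq\delta P$. The matrix on the left vanishes on $\ker P$ and has the same nonzero eigenvalues as $V$.

\emph{Comparison of coefficients.} Let $\Pi$ be the orthogonal projection onto $\ker V$. For $\lambda\ge\delta$ we have $0\le\frac t{\lambda+t}-\frac t\lambda+\frac{t^2}{\lambda^2}\le\frac{t^3}{\delta^3}$. Therefore
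\begin{equation}\label{exp}
\big\|t(V+tI)^{-1}-\Pi-tV^++t^2(V^+)^2\big\|\le t^3/\delta^3 .
\end{equation}
By \eqref{m}, $g(t)=t\,m(t,c)$ is the larger root of $cg^2+(1-c+t)g=t$. The discriminant at $t=0$ is $(1-c)^2>0$, so $g$ is smooth there. Substituting $g=a_0+a_1t-a_2t^2+O(t^3)$ gives
\[
a_0=\max(0,1-1/c),\qquad|1-c|\,a_1=1-a_0,\qquad|1-c|\,a_2=a_1(1+ca_1),
\]
which are the values in \eqref{a}. Fix an outcome for which the gap holds and \eqref{lim} holds for all rational $t>0$. The sequence
\[
\big(u'\Pi v-a_0u'v,\ \ u'V^+v-a_1u'v,\ \ u'(V^+)^2v-a_2u'v\big)
\]
is bounded. By \eqref{lim} and \eqref{exp}, each of its limit points $(\ell_0,\ell_1,\ell_2)$ satisfies $\ell_0+\ell_1t-\ell_2t^2=O(t^3)$ as $t\downarrow0$ through the rationals. Hence $\ell_0=\ell_1=\ell_2=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{th1} and \ref{th2} and Corollary \ref{cor}]
For Theorem \ref{th1} take $P=I-\frac1n\bi\bi'$, so that almost surely $S_n^*=S_n^{-1}$ for all large $n$. Write $\sigma=\sigma_{GMV}$ and let $u=\sigma\Sigma_n^{-1/2}\bi$, a unit vector. Every portfolio $w$ satisfies $u'\Sigma_n^{1/2}w/\sigma=1$. We can therefore write
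\[
\frac{\Sigma_n^{1/2}\hat w}\sigma=\frac{V^+u}{u'V^+u}=u+h,\qquad
\frac{\Sigma_n^{1/2}b_n}\sigma=u+f,\qquad h,f\perp u,
\]
and then $|f|^2=R_{b_n}$. Apply Lemma \ref{inv} with $v=u$ and with $v=f/|f|$ (take $v=u$ when $f=0$). Almost surely $u'V^+u\to a_1>0$, and
\[
\frac{\hat w'\Sigma_n\hat w}{\sigma^2}=1+|h|^2=\frac{u'(V^+)^2u}{(u'V^+u)^2}\to\frac{a_2}{a_1^2}=1+\rho,\qquad
h'f=\frac{u'V^+f}{u'V^+u}=o(1)\,|f| .
\]
The first relation is the statement on the variance. Since $|f|\le(R_{b_n}+\rho)/(2\sqrt\rho)$, the second gives $h'f=o(R_{b_n}+\rho)$. Hence the denominator in \eqref{alpha} is eventually positive, and
\[
\alpha(\hat w)=\frac{|f|^2-h'f}{|f|^2-2h'f+|h|^2}=\frac{R_{b_n}}{R_{b_n}+\rho}+o(1).
\]
Inserting \eqref{rho} proves both theorems. The corollary follows because the relative loss of $\alpha\hat w+(1-\alpha)b_n$ equals $|\alpha h+(1-\alpha)f|^2$ for every $\alpha$.
\end{proof}

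\begin{proof}[\bf Proof of Theorem \ref{th3}]
Let $v=\Sigma_n^{1/2}b_n/\sigma_{b_n}$ and let $x_k$ be the columns of $X_n$. By Lemma \ref{quad} and \eqref{burk}, applied conditionally on $v$,
\[
\frac{b_n'S_nb_n}{\sigma^2_{b_n}}=\frac1n\sum_k(v'x_k)^2-\Big(\frac1n\sum_kv'x_k\Big)^2\as1 .
\]
Moreover $\sigma^2\,\bi'S_n^*\bi=u'V^+u\as a_1$, and the factor involving $p/n$ in $\hat R_{b_n}$ tends to $1/a_1$. The product of these three quantities is $(1+\hat R_{b_n})/(1+R_{b_n})$.
\end{proof}

\noindent\textbf{Remark on Section 2.4} (not used above). Let $c<1$, and mark quantities computed from the first $n-1$ observations by the subscript $0$. The target $b_n=(w_{GMV}+\hat w_0)/2$ is independent of the last observation and has $f=h_0/2$. We have $nV=(n-1)(V_0+qq'/n)$ with $q=x_n-\bar x_0$. Since $\|V_0^{-1}\|$ and $|\bar x_0|$ are $O_P(1)$, the Sherman--Morrison formula gives
\[
\big|\tfrac{n-1}nV^{-1}u-V_0^{-1}u\big|\le\tfrac1n|V_0^{-1}q|\,|q'V_0^{-1}u|=O_P(n^{-1/2}).
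\]
Thus $|h-h_0|\to0$ and $\alpha_n^*\to-1$ in probability, whereas $R_{b_n}/(R_{b_n}+\rho)\to1/5$.

\begin{thebibliography}{99}\small

\bibitem{BMP} Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35, 1532--1572.

\bibitem{BS} Bai, Z. D. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.

\bibitem{BY} Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.} 21, 1275--1294.

\bibitem{BSS} Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 1704--1721.

\bibitem{BP} Bodnar, T. and Parolya, N. (2024). Reviving pseudo-inverses: Asymptotic properties of large dimensional Moore--Penrose and ridge-type inverses with applications. arXiv:2403.15792.

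\bibitem{BPS} Bodnar, T., Parolya, N. and Schmid, W. (2014). Estimation of the global minimum variance portfolio in high dimensions. arXiv:1406.0437.

\bibitem{CT} Chafa\"{\i}, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170, 847--889.

\bibitem{CM} Cheng, C. and Montanari, A. (2022). Dimension free ridge regression. arXiv:2210.08571.

\bibitem{FM} Frahm, G. and Memmel, C. (2010). Dominating estimators for minimum-variance portfolios. \emph{J. Econometrics} 159, 289--302.

\bibitem{HH} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem{MP} Mar\v{c}enko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1, 457--483.

\bibitem{M} Markowitz, H. (1952). Portfolio selection. \emph{J. Finance} 7, 77--91.

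\bibitem{OS} Okhrin, Y. and Schmid, W. (2006). Distributional properties of portfolio weights. \emph{J. Econometrics} 134, 235--256.

\bibitem{P} Pan, G. (2014). Comparison between two types of large sample covariance matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 655--677.

\bibitem{RM} Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. \emph{Statist. Probab. Lett.} 81, 592--602.

\bibitem{SV} Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41, 3081--3111.

\bibitem{SD} Stark, T. and D\"ornemann, N. (2026). Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.

\bibitem{W} Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory Probab. Appl.} 5, 302--305.

\bibitem{Y} Yaskov, P. (2014). Lower bounds on the smallest eigenvalue of a sample covariance matrix. arXiv:1409.6188.

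\end{thebibliography}

\end{document}
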